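# Tight Bounds on Task Retrieval and Learning with One Attention Layer on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pretrained on $K$ Markov chains can answer a prompt by retrieving one of these chains or by learning a transition rule from the prompt. Li et al. (2026) realize Bayes-optimal retrieval with two attention layers. We determine how much of either behavior survives with one. Our one-layer transformers have total head dimension $w\ge 3$, bounded values, arbitrary attention scores, and an arbitrary $2^b$-Lipschitz readout, where $b\gtrsim\log n$ and $n$ is the prompt length. Let $B=\min\{wb,n\}$. For a fixed generic family of binary chains, the optimal retrieval risk is $\exp(-n\mathcal E-\Theta(B))$. Here $\mathcal E$ is determined by the large deviations of token frequencies and is strictly smaller than the Bayes exponent. For uniformly random binary chains, retrieval is possible up to $K\asymp\sqrt{nB}$ tasks. Beyond this threshold, and on unseen chains, the optimal error has order $B^{-1/2}$, however long the prompt is. The lower bounds follow from one inequality, which limits how fast the output can respond to changes of the chain that preserve token frequencies. The results extend to every fixed alphabet size and Markov order.

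## 1. Introduction

In-context learning (ICL) lets a pretrained transformer adapt to a prompt with its weights held fixed. Two modes are commonly distinguished (Pan et al., 2023; Lin & Lee, 2024). In *task retrieval*, the model recognizes a pretraining task. In *task learning*, it estimates a new rule from the prompt.

Finite mixtures of Markov chains exhibit both modes (Park et al., 2025). For this model, Li et al. (2026) prove that the Bayes predictor retrieves with exponentially small error when there are few tasks, and approaches the empirical Markov predictor when there are many. Their Theorem 2 represents the Bayes predictor by a two-layer single-head transformer. The first layer forms pairs of adjacent tokens and the second counts them.

It is not obvious that retrieval needs both layers. Known one-layer lower bounds for induction heads use specially designed inputs. Moreover, random chains almost surely have distinct token frequencies, and one layer can compute these. This leads to the following question:

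*How well can a single attention layer retrieve and learn Markov tasks, as a function of its size?*

### 1.1. Main Contributions

We give matching upper and lower bounds for one-layer transformers with bounded values and Lipschitz readouts (Definition 1). The bounds depend on the architecture only through the bandwidth $B=\min\{wb,n\}$. They concern representation at a given, sufficiently large prompt length $n$.

- We determine the retrieval risk for a fixed generic family of binary tasks. It is $\exp(-n\mathcal E-\Theta(B))$ for an explicit $\mathcal E$ (Theorem 1). One layer therefore retrieves exponentially well for almost every family, but needs $B=\Omega(n)$ to match the two-layer construction.
- We show that one layer can retrieve $\Theta(\sqrt{nB})$ uniformly random binary tasks and no more (Theorem 2). On a fresh uniformly random task, its optimal error is $\Theta(B^{-1/2})$ (Theorem 3).
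- We extend these results to $S$ states and order $m$, both fixed (Theorem 5). The main tool is a stability inequality for functions of a Markov chain that have small one-way communication cost under every partition of the positions (Theorem 4).

### 1.2. Related Work

**Transformers on Markov data.** Two layers suffice to represent the empirical Markov predictor (Edelman et al., 2024; Ekbote et al., 2025). Sanford et al. (2024) prove that one layer needs size $\Omega(n)$ for the induction-heads task, and Rajaraman et al. (2024, Theorem 6.1) prove such a bound for conditional $k$-grams. Both are worst-case bounds and do not control the risk on Markov prompts. Our Lemma 2 uses their idea of communicating partial attention sums. Cole et al. (2025) prove a lower bound for one layer of linear attention on linear dynamical systems. Park et al. (2025) and Gibson et al. (2026) observe trained transformers that retrieve from token frequencies. Theorem 1 shows that this mechanism has the optimal one-layer exponent when $B=o(n)$.

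**Inference under communication constraints.** The closest statistical results concern two parties observing correlated sources. In zero-rate testing, error exponents are governed by the parties' marginals (Han, 1987; Shalaby & Papamarcou, 1992). Estimating a correlation from i.i.d. pairs with $B$ bits has squared error $\Theta(1/B)$ (Hadar et al., 2019). These results suggest the form of ours but do not apply directly. If a trajectory is split into odd and even positions, each party can estimate the two-step kernel without communicating. We instead use random partitions at all scales. To our knowledge, the resulting bounds are the first tight ones for one softmax layer on Markov prompts.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $s=s_{1:n}$, and $\|\cdot\|$ is the Euclidean norm. The string $s^{j\to a}$ is $s$ with its $j$-th token replaced by $a$. Positive constants $c,C$ may change from line to line and never depend on $n,w,b$.

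## 2. Problem Setup

We begin with binary first-order chains and treat the general case in Section 4.

**Markov chain model for token sequences.** A task is a matrix

$$
P(p,q)=\begin{bmatrix}1-p&p\\ q&1-q\end{bmatrix},\qquad p,q\in(0,1).
$$

All tasks share a fixed positive initial law $\mu$. A task is *uniformly random* if $(p,q)\sim\mathrm{Unif}(0,1)^2$. Given tasks $P^{(1)},\dots,P^{(K)}$, a *pretraining prompt* is generated by $P^{(k)}$, with $k$ uniform on $[K]$. The retrieval risk of a predictor $f$ is

$$
R_n(f):=\mathbb E\,\big|f(s)-P^{(k)}_{s_n,1}\big|^2 .
$$

The Bayes predictor $f_K^*$ is the posterior mean of $P^{(k)}_{s_n,1}$, so it minimizes $R_n$. We write $\hat P$ for the empirical transition matrix of the prompt, with unvisited rows defined arbitrarily.

**Transformer architecture.** We state the definition for $S$ symbols. When $S=2$, we identify an output with the probability that it assigns to token $1$.

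**Definition 1 (One-layer transformer).** *The class $\mathcal F_{n,w,b}$ consists of the following predictors. There are any number of heads, with dimensions $w_h\ge1$ summing to $w$. Head $h$ has arbitrary scores $a_h(i,x,y)\in\mathbb R$ and values $v_h(i,x,y)\in[-1,1]^{w_h}$, and computes*

$$
z_h(s)=\frac{\sum_{i=1}^n e^{a_h(i,s_i,s_n)}\,v_h(i,s_i,s_n)}{\sum_{i=1}^n e^{a_h(i,s_i,s_n)}} .
$$

*The output is the probability vector $f(s)=\Psi(s_n,z(s))$, where $z$ concatenates the heads and each $\Psi(y,\cdot)$ is $2^b$-Lipschitz. The bandwidth is $B:=\min\{wb,n\}$.*

Throughout, we assume

$$
w\ge S+1,\qquad b\ge 8\log_2(Sn). \tag{1}
$$

In particular, $B\ge\log n$. Smaller models are contained in these classes.

The definition covers the one-layer case of the architecture of Li et al. (2026) with a Lipschitz readout. The residual connection, feedforward block, and scale of the values are absorbed into $\Psi$. Polynomially bounded weight norms and readout Lipschitz constant give $b=O(\log n)$. Since scores are unrestricted, our lower bounds persist in the hard-attention limit. Some restriction on $\Psi$ is necessary, because every function of the prompt is representable once $wb\ge Cn$ (Lemma 1).

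## 3. Main Results

### 3.1. Analysis of ICL Task Retrieval

**A fixed task family.** For $P=P(p,q)$, define

$$
\Lambda_P(t):=\log\operatorname{sp}\begin{bmatrix}1-p&pe^t\\ q&(1-q)e^t\end{bmatrix},
\qquad I_P(\rho):=\sup_{t\in\mathbb R}\{t\rho-\Lambda_P(t)\},
$$

where $\operatorname{sp}$ is the spectral radius. Thus $I_P$ is the Donsker–Varadhan rate function for the frequency of token $1$ (Dembo & Zeitouni, 1998, Section 3.1). Put

$$
\mathcal E(P,Q):=\min_\rho\max\{I_P(\rho),I_Q(\rho)\},\qquad
\mathcal E:=\min_{k\ne l}\mathcal E(P^{(k)},P^{(l)}). \tag{2}
$$

Let $\omega(P):=pq/((1-p)(1-q))$. A family is *generic* if any two of its tasks differ in every row and have different values of $\omega$. Independent uniformly random tasks are generic almost surely.

**Theorem 1.** *Fix a generic family of $K\ge2$ tasks. There are $c,C,n_0>0$, depending only on the family and $\mu$, such that for $n\ge n_0$ and all $w,b$ satisfying (1),*

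$$
e^{-n\mathcal E-CB}\ \le\ \inf_{f\in\mathcal F_{n,w,b}}R_n(f)\ \le\ e^{-n\mathcal E-cB}. \tag{3}
$$

*Moreover, $R_n(f_K^*)\le e^{-n(\mathcal E+c)}$. If some $f\in\mathcal F_{n,w,b}$ satisfies $\max_s|f(s)-f_K^*(s)|\le c$, then $B\ge cn$.*

The proof is in Section C.1.

- We have $\mathcal E>0$ exactly when the stationary token frequencies $p/(p+q)$ are distinct. For almost every family, one head of dimension three thus gives exponentially small risk. No choice of heads or positional encodings improves its exponent while $B=o(n)$.
- For the tasks $(0.1,0.1)$ and $(0.9,0.9)$, we have $\mathcal E=0$. At constant $w$ and $b=\Theta(\log n)$, the optimal one-layer risk is $n^{-\Theta(1)}$, whereas two layers achieve $e^{-\Omega(n)}$.
- The retrieval experiment of Li et al. (2026) uses the tasks $(0.3,0.7)$ and $(0.6,0.4)$. Both are memoryless and have $\omega=1$, so this pair is not generic. Its likelihood ratio depends only on the token counts and the first token.
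- By Pinsker's inequality, the next-token loss of $f$ at length $n$ exceeds that of $f_K^*$ by at least $2(R_n(f)-R_n(f_K^*))$. Hence (3) also bounds the excess pretraining loss from below.

**A growing task family.** We next let $K$ vary with $n$. The transformer may be chosen with full knowledge of the tasks.

**Theorem 2.** *Let the $K$ tasks be independent and uniformly random, and put $K_*:=\sqrt{nB}$. For every $\varepsilon\in(0,1)$ there are $c,C,n_0>0$, depending only on $\varepsilon$ and $\mu$, such that the following hold for $n\ge n_0$ under (1). Probabilities are over the tasks and a pretraining prompt.*

*(i) If $K\le cK_*$, some choice of $f\in\mathcal F_{n,w,b}$ satisfies $f(s)=P^{(k)}_{s_n,1}$ with probability at least $1-\varepsilon$.*

*(ii) If $K\ge CK_*$, every choice of $f\in\mathcal F_{n,w,b}$ satisfies $|f(s)-P^{(k)}_{s_n,1}|\ge c/\sqrt B$ with probability at least $1-\varepsilon$.*

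The proof is in Section C.2.

- One layer resolves the token frequency to within $n^{-1/2}$ and the remaining parameter to within $B^{-1/2}$. The threshold counts the resulting cells.
- The two-layer construction of Li et al. (2026) computes all transition counts in 13 coordinates. An $O(n)$-Lipschitz readout can then evaluate any function of these counts. With the decoder of Section C.2, two layers of constant width retrieve order $n$ tasks. One layer of constant width with $b=\Theta(\log n)$ retrieves order $\sqrt{n\log n}$.

**Takeaway:** A small attention layer can retrieve, but its error exponent is that of token counting. Bandwidth $B$ improves the log-risk by only $\Theta(B)$.

### 3.2. Analysis of ICL Task Learning

**Theorem 3.** *Let $s$ be generated by a fresh uniformly random task $P$. For every $\varepsilon\in(0,1)$ there are $c,C,n_0>0$, depending only on $\varepsilon$ and $\mu$, such that the following hold for $n\ge n_0$ under (1).*

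*(i) Every $f\in\mathcal F_{n,w,b}$ satisfies $|f(s)-P_{s_n,1}|\ge c/\sqrt B$ with probability at least $1-\varepsilon$. If $B\le cn$, the same holds with $\hat P$ in place of $P$.*

*(ii) Some $f\in\mathcal F_{n,w,b}$ is within $C/\sqrt B$ of both $P_{s_n,1}$ and $\hat P_{s_n,1}$ with probability at least $1-\varepsilon$.*

*(iii) If $s$ is instead uniform on $\{0,1\}^n$ and $B\le cn$, every $f\in\mathcal F_{n,w,b}$ satisfies $|f(s)-\hat P_{s_n,1}|\ge c/\sqrt n$ with probability at least $c$.*

The proof is in Section D.

- The predictor in (ii) uses the last $\Theta(B)$ tokens and no pretraining tasks. It also matches Theorem 2(ii). Above $K_*$, knowing the entire task family is therefore worth only a constant factor.
- Theorem 4 of Li et al. (2026) uses uniform prompts, apart from four degenerate strings. Its proof gives error $O(1/n)$ as $K\to\infty$, for classes containing the uniform-prior Bayes predictor. By (iii), one layer cannot attain this rate with $B=o(n)$, whatever the task diversity.

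**Takeaway:** For task learning, one layer has an effective context of $\Theta(B)$ tokens. Under a bandwidth constraint, retrieving a fixed family can be exponentially accurate while learning remains coarse.

## 4. Extension to Multi-State Higher-Order Markov Chains

### 4.1. The General Model

Fix $S\ge2$, $m\ge1$, and a positive initial law $\mu$ on $[S]^m$. A task is a positive transition tensor $P=(P_{u,a})$, with $u\in[S]^m$ and $a\in[S]$. It is uniformly random if its rows $P_u$ are independent and uniform on the simplex. Let $u_t=s_{t-m+1:t}$. We write $\nu_P$ for the law of $s$, $\mathbb E_P$ for its expectation, and $\pi(P)$ for the stationary law of one token.

View an array $(A_{u,a})$ as a matrix on contexts, with weight $A_{u,a}$ from $u$ to $u^+a:=(u_2,\dots,u_m,a)$. For $\phi,\rho\in\mathbb R^S$, set

$$
\Lambda_P(\phi):=\log\operatorname{sp}(P_{u,a}e^{\phi_a}),\qquad
I_P(\rho):=\sup_\phi\{\langle\phi,\rho\rangle-\Lambda_P(\phi)\},
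$$

and define $\mathcal E$ by (2).

Let $\omega(P)$ be the product of four consecutive transition probabilities along the periodic sequence $1212\cdots$, divided by the corresponding product along $11221122\cdots$. This rational function is nonconstant, since transitions ending in $11$ occur only in its denominator. Generic families are defined as before, and again have probability one.

### 4.2. Analysis of Task Retrieval and Learning

For $A\subseteq[n]$, write a string as $(x,y)$, where $x\in[S]^A$ and $y\in[S]^{[n]\setminus A}$.

**Definition 2.** *A function $g:[S]^n\to[0,1]$ is $\beta$-separable if, for every $A\subseteq[n]$, there is a map $M_A$ on $[S]^A$ with at most $e^\beta$ values such that*

$$
M_A(x)=M_A(x')\quad\Longrightarrow\quad g(x,y)\le(1+1/n)\,g(x',y)\ \text{ for all }y .
$$

Smoothed indicators of a one-layer transformer's output are $O(B)$-separable (Lemma 2). All our lower bounds then follow from the next result.

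**Theorem 4.** *Let $n>m$, let $P,Q,\mu$ have entries at least $\gamma>0$, and let $g$ be $\beta$-separable with $\beta\ge1$. There is $C=C(S,m,\gamma)$ such that*

$$
|\mathbb E_Pg-\mathbb E_Qg|\le C\Big(\sqrt\beta\,\|P-Q\|+\sqrt n\,\|\pi(P)-\pi(Q)\|\Big). \tag{4}
$$

*If $\pi(P)=\pi(Q)$, then also*

$$
\mathbb E_Qg\ \ge\ e^{-C\beta}\,(\mathbb E_Pg)^C. \tag{5}
$$

The proof is in Section B. We express a small change of the chain as a sum of single-token edits. When token frequencies are preserved, the weight of each edit has mean zero over the neighboring tokens, up to a boundary effect. To detect the edits, $g$ must therefore correlate tokens with their neighbors. Separability limits this correlation to order $\sqrt\beta$.

**Theorem 5.** *For fixed $S$ and $m$, Theorems 1, 2, and 3(i)–(ii) hold with the row $P_{u_n}$ in place of $P_{s_n,1}$, Euclidean errors, constants that may also depend on $S,m$, and*

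$$
K_*:=n^{(S-1)/2}B^{D/2},\qquad D:=(S^m-1)(S-1).
$$

Sections C and D work directly in this generality. Only $S-1$ of the $S^m(S-1)$ parameters benefit from the full prompt length, whatever the Markov order.

## 5. Conclusions

We determined the cost of removing one layer from the construction of Li et al. (2026). One layer can use the token counts of the whole prompt and the order of its last $\Theta(B)$ tokens. For the retrieval exponent, the number of retrievable tasks, and the learning error, this strategy is optimal up to the constants multiplying $B$. As in the two-layer construction, our retrieval readouts store the tasks and our weights depend on $n$. We do not bound the readout's parameter count or show that training finds these solutions.

# Appendices

## A. Transformer Architecture

Let $c_0:=1/(4(S+1)\log_2S)$. The *token counts* of $s$ are $N_x:=\#\{i:s_i=x\}$, for $x\in[S]$.

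**Lemma 1.** *Assume (1), and let $\ell\le\min\{n,c_0wb\}$. Every simplex-valued function of the token counts and the last $\ell$ tokens belongs to $\mathcal F_{n,w,b}$. One head with additive relative positional encodings suffices.*

*Proof.* Put $k=\lfloor b/(2\log_2S)\rfloor$. By (1), $(w-S)k\ge c_0wb\ge\ell$. Give token $x\in[S]$ at position $i$ the score $\log x$ and the value $(e_x,p_{n-i})\in\mathbb R^S\times\mathbb R^{w-S}$. Here $e_x$ is a standard basis vector and

$$
p_r=S^{-(r\bmod k)}e_{1+\lfloor r/k\rfloor}\quad(0\le r<\ell),\qquad p_r=0\quad(r\ge\ell).
$$

The softmax denominator is the integer $Z=\sum_is_i\le Sn$. The first $S$ output coordinates are $z_x=xN_x/Z$. They determine $Z$, since $\sum_xz_x/x=n/Z$, and hence determine the counts. After multiplication by $Z$, the other coordinates are base-$S$ expansions of fixed length with digits in $[S]$. They determine the last $\ell$ tokens.

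Every coordinate is an integer multiple of $1/(ZS^k)$. Distinct outputs are therefore at distance at least $(Sn)^{-2}S^{-k}\ge2^{-3b/4}$. The required readout is thus $2^b$-Lipschitz on the finite set of outputs. Extend it by Kirszbraun's theorem and project onto the simplex. □

**Lemma 2.** *Assume (1), and let $f\in\mathcal F_{n,w,b}$. Let $\chi$ be a $[0,1]$-valued function of the token counts, and let $\Gamma_u\subseteq\mathbb R^S$ be nonempty sets. Then*

$$
g(s):=\chi(s)\exp\big(-n^2\operatorname{dist}(f(s),\Gamma_{u_n})\big) \tag{6}
$$

*is $CB$-separable, where $C=C(S,m)$.*

*Proof.* If $wb\ge n$ or $A=\emptyset$, take $M_A$ to be the identity. Otherwise, let $M_A(x)$ record the token counts of $x$ and its tokens among the last $m$ positions. For each head and each possible query token, also record a position $i^*\in A$ of maximal score, its token, and the quantities

$$
Z=\sum_{i\in A}e^{a_i-a_{i^*}}\in[1,n],\qquad U=\sum_{i\in A}e^{a_i-a_{i^*}}v_i\in[-n,n]^{w_h},
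$$

rounded down to multiples of $\eta=2^{-b-2}n^{-4}$. There are at most $e^{Cw(b+\log n)}\le e^{C'B}$ records.

Suppose $x,x'$ have the same record. Then $(x,y)$ and $(x',y)$ have the same counts and final context. Their head outputs are

$$
z=\frac{U+U_0}{Z+Z_0},\qquad z'=\frac{U'+U_0}{Z'+Z_0},
$$

with the same $U_0$ and $Z_0\ge0$. Since $z-z'=(U-U'+z'(Z'-Z))/(Z+Z_0)$, each coordinate differs by at most $2\eta$. The predictions differ by at most $2^{b+1}\sqrt w\,\eta\le n^{-3}/2$. Hence the values of $g$ differ by a factor of at most $e^{1/(2n)}\le1+1/n$. □

## B. Proof of Theorem 4

Constants in this section depend only on $S,m,\gamma$. The main step is a differential inequality.

**Proposition 1.** *Let $P_\theta$ be a smooth path of tensors with entries at least $\gamma$ and with $\pi(P_\theta)$ constant, and let $\mu$ have entries at least $\gamma$. Let $g\not\equiv0$ be $\beta$-separable, with $\beta\ge1$. Put $G=\mathbb E_{P_\theta}g$ and $L=\log(1/G)$. Then, with dots denoting derivatives in $\theta$,*

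$$
|\dot G|\le C\,\|\dot P\|\,G\sqrt{(\beta+L)(1+L)} .
$$

Fix $\theta$, and abbreviate $P=P_\theta$, $\nu=\nu_P$, and $\mathbb E=\mathbb E_P$.

### B.1. Conditional Laws

Let $I_{j,r}=[j-r,j+r]\cap[n]$, and let $\mathbb E_{j,r}$ be conditional expectation given the tokens outside $I_{j,r}$. The law $\nu$ is a product of factors in $[\gamma,1]$, each involving at most $m+1$ consecutive positions. We use three consequences.

**(F1)** Consider intervals with at least $m$ positions between any two. Given the tokens outside them, their contents are independent. The law of each depends only on the conditioned tokens within distance $m$ of it.

**(F2)** With $\alpha:=\gamma^{m+2}$, we have $\nu(s_j=a\mid s_{\ne j})\ge\alpha/S$.

**(F3)** If $F$ depends only on the tokens in $I_{j,\ell}$ and $r\ge\ell$, then

$$
\|\mathbb E_{j,r}F-\mathbb EF\|_\infty\le Ce^{-c(r-\ell)}\|F\|_\infty .
$$

The first two follow directly from the factorization. For (F3), we use the swapping argument of van den Berg (1993). Sample the window $I_{j,r}$ independently under two exterior configurations. On each side of $I_{j,\ell}$, the window either reaches the end of the sequence or contains $k=\lfloor(r-\ell)/m\rfloor$ disjoint blocks of length $m$. By (F2), except with probability $2(1-(\alpha/S)^m)^k$, the samples agree on a block on every side that has an exterior. On this event, swap their contents between the outermost agreeing blocks, or up to the end of the sequence on a side without exterior. This is a probability-preserving involution of the event, and it exchanges the two values of $F$. Averaging over the second exterior proves (F3).

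### B.2. Representing the Derivative by Single-Token Edits

**Lemma 3.** *There are functions $\sigma_{j,\ell}(a;s)$, for $j\in[n]$, $\ell\ge1$, and $a\in[S]$, that depend only on the tokens in $I_{j,\ell}\setminus\{j\}$ and satisfy*

$$
\sum_a\sigma_{j,\ell}(a;s)=0,\qquad |\sigma_{j,\ell}|\le Ce^{-c\ell}\|\dot P\|,
$$

*such that for every function $F$ on $[S]^n$,*

$$
\frac{d}{d\theta}\mathbb EF=\sum_{j,\ell,a}\mathbb E\big[\sigma_{j,\ell}(a;s)\,F(s^{j\to a})\big]. \tag{7}
$$

*Proof.* The derivative equals $\sum_{t=m+1}^n\mathbb E[h_tF]$, where $h_t(s)=\dot P_{u_{t-1},s_t}/P_{u_{t-1},s_t}$.

Fix $t$ and couple $X,X'\sim\nu$ as follows. They agree before position $t$. From $t$ onward they evolve independently until the first time $\tau\ge t+m-1$ at which their last $m$ tokens agree, and they coincide afterwards. Set $\tau=n$ if there is no such time. The rows of $\dot P$ sum to zero, so $\mathbb E[h_t(X')\mid X]=0$. With $Z^i=(X'_{\le i},X_{>i})$, we obtain

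$$
\mathbb E[h_tF]=\mathbb E\big[h_t(X')(F(X')-F(X))\big]
=\mathbb E\Big[h_t(X')\sum_{j=t}^{\tau}\big(F(Z^j)-F(Z^{j-1})\big)\Big]. \tag{8}
$$

For $t\le v\le n$ and $t-1\le i\le v$, define

$$
H_{t,v,i}(z):=\frac{\mathbb E\big[h_t(X')\,\mathbb I\{\tau=v,\ Z^i=z\}\big]}{\nu(z)} .
$$

We claim that $H_{t,v,i}$ depends only on $z_{t-m:v}$ and is bounded in absolute value by $Ce^{-c(v-t)}\|\dot P\|$.

On the indicated event, $(X,X')$ is determined by $z$ and the complementary string $y=(X_{t:i},X'_{i+1:v})$. For a string $x$ on $[t,v]$, let $\mathsf p(x)$ be its probability under $P$ following $z_{<t}$. If $v<n$, the strings $X,X',z$ agree from position $v-m+1$ onward. Thus the probability of the pair, divided by $\nu(z)$, is

$$
\frac{\mathsf p(X_{t:v})\,\mathsf p(X'_{t:v})}{\mathsf p(z_{t:v})}\le\gamma^{-2m}\,\mathsf p(y).
$$

The inequality holds because exchanging the two strings after position $i$ affects at most $2m$ factors. This ratio, the weight $h_t(X')$, and the condition $\tau=v$ involve only $y$ and $z_{t-m:v}$. Furthermore, $\tau=v$ forces $y$ to differ from $z$ on each of $\lfloor(v-t)/m\rfloor$ disjoint blocks of length $m$. Such strings $y$ have total $\mathsf p$-probability at most $(1-\gamma^m)^{\lfloor(v-t)/m\rfloor}$. Since $|h_t|\le\|\dot P\|/\gamma$, the claim follows.

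Now set

$$
\sigma_{j,\ell}(a;s):=\nu(s_j=a\mid s_{\ne j})\sum_{\substack{m<t\le j\le v\le n\\ v-t+m=\ell}}(H_{t,v,j}-H_{t,v,j-1})(s^{j\to a}).
$$

Equation (8) gives (7). The sum over $a$ vanishes because $Z^j$ and $Z^{j-1}$ agree outside position $j$. Locality follows from the claim and (F1). The displayed sum has at most $\ell$ terms, which gives the size bound after decreasing $c$. □

### B.3. Separable Functions Cannot Correlate Tokens with Their Neighbors

**Lemma 4.** *Fix $r\ge1$. For each $j\in[n]$, let $V_j(a;s)\in[-1,1]$ depend only on the tokens in $I_{j,r+m}\setminus\{j\}$. Suppose that $\sum_aV_j(a;s)=0$ and $\mathbb E_{j,r}V_j(a;\cdot)=0$ for every $a$. Then*

$$
\Big|\sum_{j,a}\mathbb E\big[V_j(a;s)\,g(s^{j\to a})\big]\Big|\le Cr\,G\sqrt{(\beta+L)(1+L)} .
$$

*Proof.* It suffices to prove the bound without the factor $r$ for $j$ in one residue class $J$ modulo $2r+m+1$. Let $O$ be the tokens outside $\bigcup_{j\in J}I_{j,r}$. Each vector $V_j$, for $j\in J$, depends only on $O$ and on the tokens in $I_{j,r}\setminus\{j\}$. By (F1), these vectors are independent and centered given $O$.

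**Step 1: A random partition.** We use a splitting construction (Nummelin, 1978). First sample the tokens outside $J$. Independently, place each $j\in J$ in a set $A$ with probability $\alpha$. Draw the tokens in $A$ uniformly, and draw those in $J\setminus A$ independently from

$$
\frac{\nu(s_j=\cdot\mid s_{\ne j})-\alpha/S}{1-\alpha}.
$$

By (F1) and (F2), the resulting string has law $\nu$. Given $A$, the string $x=s_A$ is uniform and independent of $y=s_{[n]\setminus A}$. Given only that $j\in A$, the token $s_j$ is uniform and independent of $s_{\ne j}$, which has its usual law. Therefore

$$
\sum_{j\in J}\sum_a\mathbb E\big[V_j(a;s)g(s^{j\to a})\big]=\frac S\alpha\,\mathbb E[gW],
\qquad W:=\sum_{j\in A}V_j(x_j;s).
$$

**Step 2: Passing to the message.** Let $M=M_A(x)$, and let $\bar g$ be the minimum of $g(x',y)$ over all $x'$ with $M_A(x')=M$. Then $0\le g-\bar g\le g/n$ and $|W|\le n$. As $\bar g$ is a function of $(A,M,y)$,

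$$
|\mathbb E[gW]|\le G+\mathbb E\big[g\,|\bar W|\big],\qquad \bar W:=\mathbb E[W\mid A,M,y].
$$

Let $\delta_j$ be the law of $x_j$ given $(A,M)$, minus the uniform law. Since $V_j$ sums to zero, $\bar W=\sum_{j\in A}\langle\delta_j,V_j\rangle$.

**Step 3: A tail bound.** Given $(A,M)$, the string $x$ is uniform on a subset of $[S]^A$, whose density we denote by $e^{-\iota}$. Subadditivity of entropy and Pinsker's inequality give

$$
\sum_{j\in A}\|\delta_j\|_1^2\le2\iota,
$$

as in Impagliazzo et al. (2014). Given $(A,M,O)$, the summands of $\bar W$ are independent, centered, and bounded by $\|\delta_j\|_1$. Hoeffding's inequality yields $\mathbb P(|\bar W|>2\sqrt{\iota t})\le2e^{-t}$. There are at most $e^\beta$ messages for each $A$, so $\mathbb P(\iota>\beta+t)\le e^{-t}$. Hence

$$
\mathbb P\big(|\bar W|>T(t)\big)\le3e^{-t},\qquad T(t):=2\sqrt{(\beta+t)t}.
$$

Using $g\le1$ and $e^{-L}=G$, we conclude that

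$$
\mathbb E[g|\bar W|]\le G\,T(L+1)+\sum_{i\ge1}3e^{-L-i}\,T(L+i+1)\le CG\sqrt{(\beta+L)(1+L)} .
$$

This proves the lemma. □

### B.4. Completing the Proof

*Proof of Proposition 1.* Apply (7) to $g$, and split each $\sigma_{j,\ell}$ into its mean and its centered part.

*Means.* Apply (7) also to $F=\mathbb I\{s_j=a\}$. Edits at other positions contribute zero, so

$$
\sum_\ell\mathbb E\sigma_{j,\ell}(a;\cdot)=\frac d{d\theta}\nu(s_j=a).
$$

This vanishes for $j\le m$. Let $\mathsf T$ be the transition matrix on contexts and let $\Pi=\lim_k\mathsf T^k$. For $j>m$,

$$
\nu(s_j=a)=\pi(P)_a+\mu(\mathsf T-\Pi)^{j-m}\mathbf 1_a,
$$

where $\mathbf 1_a$ indicates the contexts ending in $a$. The entries of $\mathsf T^m$ are at least $\gamma^m$, so $\|(\mathsf T-\Pi)^k\|\le Ce^{-ck}$. Also, $\Pi$ is a smooth function of $P$, and $\pi(P)$ is constant along the path. The product rule therefore bounds the derivative by $Cje^{-cj}\|\dot P\|$. By (F2), $\mathbb Eg(s^{j\to a})\le SG/\alpha$. Thus the means contribute at most $C\|\dot P\|G$ in total.

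*Centered parts.* Define

$$
V_{j,r}:=\sigma_{j,r}-\mathbb E_{j,r}\sigma_{j,r}+\sum_{\ell<r}(\mathbb E_{j,r-1}-\mathbb E_{j,r})\sigma_{j,\ell}.
$$

Since $\mathbb E_{j,r}=\mathbb E$ for $r\ge n$, telescoping gives $\sum_rV_{j,r}=\sum_\ell(\sigma_{j,\ell}-\mathbb E\sigma_{j,\ell})$. By (F1), $V_{j,r}$ depends only on $I_{j,r+m}\setminus\{j\}$. It sums to zero over $a$, and $\mathbb E_{j,r}V_{j,r}=0$ by the tower property. By (F3), $|V_{j,r}|\le Cre^{-cr}\|\dot P\|$. Apply Lemma 4 after rescaling, and sum over $r$. □

*Proof of Theorem 4.* Let $\xi(P)$ be the stationary law of $m+1$ consecutive tokens. The map $P\mapsto\xi(P)$ is a diffeomorphism onto the convex set of positive laws on $[S]^{m+1}$ whose first and last $m$-token marginals agree. Its inverse is $P_{u,a}=\xi(u,a)/\sum_{a'}\xi(u,a')$. Both maps are Lipschitz where entries are bounded below, and $\pi$ is linear in $\xi$.

We may assume $g\not\equiv0$. If $\pi(P)=\pi(Q)$, interpolate linearly between $\xi(P)$ and $\xi(Q)$. Along this path, $\pi$ is constant, transition probabilities are at least $\gamma^{m+1}$, and $\|\dot P\|\le C\|P-Q\|$. Since $(1+L)e^{-L}\le1$, Proposition 1 gives $|\dot G|\le C\sqrt\beta\|P-Q\|$, proving (4) in this case. It also gives $|\dot L|\le C(\beta+L)$. Hence $\beta+L(1)\le e^C(\beta+L(0))$, which proves (5).

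For (4) in general, we may assume that $\|\pi(P)-\pi(Q)\|$ is below a small constant, since otherwise the bound is trivial. Define $P'$ by

$$
\xi(P')=\xi(P)+\pi(Q)^{\otimes(m+1)}-\pi(P)^{\otimes(m+1)} .
$$

Its entries are bounded below, $\pi(P')=\pi(Q)$, and $\|P-P'\|\le C\|\pi(P)-\pi(Q)\|\le C'\|P-Q\|$. The chain rule gives $\mathrm{KL}(\nu_P\|\nu_{P'})\le Cn\|P-P'\|^2$. Use Pinsker's inequality for $P,P'$ and the preceding case for $P',Q$. □

## C. Proofs for Task Retrieval

### C.1. Proof of Theorem 1 and Its Extension

Constants here may depend on the tasks. For a positive array $A$, the Perron–Frobenius theorem gives a positive right eigenvector $h$ and a transition tensor

$$
\tilde A_{u,a}=\frac{A_{u,a}\,h(u^+a)}{\operatorname{sp}(A)\,h(u)}. \tag{9}
$$

Along any path of $k$ transitions, $\prod A\asymp\operatorname{sp}(A)^k\prod\tilde A$. Let $P^\phi$ be the tensor obtained in this way from $P_{u,a}e^{\phi_a}$. The function $\Lambda_P$ is smooth and convex, and differentiating the eigenvalue equation gives $\nabla\Lambda_P(\phi)=\pi(P^\phi)$. Also $\omega(P^\phi)=\omega(P)$, since the two cycles defining $\omega$ have the same token counts.

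**Lemma 5.** *For positive tensors $P,Q$, there are $\lambda\in(0,1)$ and $\phi\in\mathbb R^S$ such that $P':=P^{\lambda\phi}$ and $Q':=Q^{-(1-\lambda)\phi}$ satisfy*

$$
\pi(P')=\pi(Q')=:\rho,\qquad\langle\phi,\rho\rangle=0,\qquad
\Lambda_P(\lambda\phi)=\Lambda_Q(-(1-\lambda)\phi)=-\mathcal E(P,Q).
$$

*Proof.* We have $\max_a\phi_a-C\le\Lambda_P(\phi)\le\max_a\phi_a$. Thus the closed convex function $I_P$ is finite exactly on the simplex. It is nonnegative and vanishes only at $\nabla\Lambda_P(0)=\pi(P)$. If $\pi(P)=\pi(Q)$, take $\phi=0$ and $\lambda=1/2$.

Otherwise $\mathcal E(P,Q)>0$. Let $\rho$ attain the minimum in (2). By the minimax theorem, there is $\lambda\in[0,1]$ for which $\rho$ minimizes $(1-\lambda)I_P+\lambda I_Q$, with value $\mathcal E(P,Q)$. Positivity forces $0<\lambda<1$, and then $I_P(\rho)=I_Q(\rho)=\mathcal E(P,Q)$.

The two functions have the same domain, so the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8). It gives $\phi$ with $\lambda\phi\in\partial I_P(\rho)$ and $-(1-\lambda)\phi\in\partial I_Q(\rho)$. Adding a constant to $\phi$, we may arrange that $\langle\phi,\rho\rangle=0$. Conjugacy gives the remaining identities. □

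**Lemma 6.** *Let $P'$ be positive, let $\langle\phi,\pi(P')\rangle=0$, and put $\Phi(s)=\sum_t\phi_{s_t}$. There is $C_0$ such that $\nu_{P'}(|\Phi|\le C_0)\ge n^{-C_0}$ for all large $n$.*

*Proof.* The array $(n-m)\xi(P')$ is a circulation on the context graph. Decompose it into simple cycles and round their coefficients down. Then add $O(1)$ copies of the loop at the context $1^m$. This gives a positive integer circulation $N_{u,a}=n\xi(P')(u,a)+O(1)$ with total mass $n-m$.

For every context $u$, choose an ordered list of exits containing $N_{u,a}$ copies of each $a$ and ending in $1$. The last exits from contexts other than $1^m$ form a spanning tree directed toward $1^m$. In a balanced directed graph, following exit lists with this property from the root uses every edge (van Aardenne-Ehrenfest & de Bruijn, 1951). Distinct choices of lists therefore give distinct strings that start with $1^m$ and have transition counts $N$.

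With $N_u=\sum_aN_{u,a}$, the total probability of these strings is

$$
\mu(1^m)\prod_u\left[\frac{N_{u,1}}{N_u}\binom{N_u}{N_{u,1},\dots,N_{u,S}}\prod_a(P'_{u,a})^{N_{u,a}}\right].
$$

Since $N_{u,a}=N_uP'_{u,a}+O(1)$, Stirling's formula bounds this below by $n^{-C}$. Each such string has token counts $n\pi(P')+O(1)$, so $\Phi=O(1)$. □

**Lower bound.** Choose tasks $P,Q$ attaining $\mathcal E$ and apply Lemma 5. By (9),

$$
\nu_P(s)\asymp e^{-n\mathcal E-\lambda\Phi(s)}\nu_{P'}(s),\qquad
\nu_Q(s)\asymp e^{-n\mathcal E+(1-\lambda)\Phi(s)}\nu_{Q'}(s). \tag{10}
$$

Let $\kappa=\min_u\|P_u-Q_u\|>0$ and $\chi=\mathbb I\{|\Phi|\le C_0\}$. Define $g_P$ by (6) with $\Gamma_u=\{x:\|x-P_u\|\ge\kappa/2\}$, and define $g_Q$ likewise. For each $u$, the two sets cover $\mathbb R^S$, so $g_P+g_Q\ge\chi$.

By Lemma 6, one of $\mathbb E_{P'}g_P$ and $\mathbb E_{P'}g_Q$ is at least $n^{-C_0}/2$. In the second case, Lemma 2 and (5) give $\mathbb E_{Q'}g_Q\ge e^{-CB}$, because $\pi(P')=\pi(Q')$ and $B\ge\log n$. In either case, (10) yields

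$$
\mathbb E_Pg_P+\mathbb E_Qg_Q\ge e^{-n\mathcal E-CB}.
$$

We have $g_P\le\mathbb I\{\|f-P_{u_n}\|\ge\kappa/4\}+e^{-n^2\kappa/4}$, and similarly for $Q$. As $B\le n$, the last term is negligible for large $n$. Thus

$$
\nu_P\big(\|f-P_{u_n}\|\ge\kappa/4\big)+\nu_Q\big(\|f-Q_{u_n}\|\ge\kappa/4\big)\ge e^{-n\mathcal E-CB}. \tag{11}
$$

This implies the lower bound in (3).

**Upper bound.** Let $\ell=\lfloor c_0B\rfloor-m$. For any pair of tasks $P,Q$, take $\lambda,\phi$ from Lemma 5 and set

$$
Y=\sum_{t\le n-\ell}\phi_{s_t}+\sum_{t>n-\ell}\log\frac{Q_{u_{t-1},s_t}}{P_{u_{t-1},s_t}} .
$$

Prefer $Q$ if $Y\ge0$, and $P$ otherwise. The two error probabilities are at most $\mathbb E_Pe^{\lambda Y}$ and $\mathbb E_Qe^{-(1-\lambda)Y}$. By (9), each is at most

$$
Ce^{-(n-\ell)\mathcal E(P,Q)}\operatorname{sp}(P^{1-\lambda}Q^\lambda)^\ell,
$$

where scalar powers and products are entrywise. The identity $P^{1-\lambda}Q^\lambda=(Pe^{\lambda\phi})^{1-\lambda}(Qe^{-(1-\lambda)\phi})^\lambda$ and (9) give

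$$
\operatorname{sp}(P^{1-\lambda}Q^\lambda)=e^{-\mathcal E(P,Q)}\operatorname{sp}\big((P')^{1-\lambda}(Q')^\lambda\big).
$$

Genericity gives $\omega(P')\ne\omega(Q')$, so $P'\ne Q'$. By the weighted AM–GM inequality, the last matrix is dominated by the stochastic matrix $(1-\lambda)P'+\lambda Q'$, strictly in some entry. It is irreducible, so its spectral radius is less than one. Each pairwise error is therefore at most $Ce^{-n\mathcal E-c\ell}$.

Output the current row of a task that wins all its comparisons, or the uniform vector if there is none. This predictor belongs to $\mathcal F_{n,w,b}$ by Lemma 1. A union bound proves the upper bound in (3).

**The Bayes predictor.** Since $f_K^*$ minimizes $R_n$, the case $B=n$ gives $R_n(f_K^*)\le e^{-n(\mathcal E+c)}$. If $\|f-f_K^*\|\le\kappa/8$ everywhere, Markov's inequality bounds the left side of (11) by $Ce^{-n(\mathcal E+c)}$. This forces $B\ge c'n$. □

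### C.2. Proof of Theorem 2 and Its Extension

The linear map from $\xi$ to its token marginal has rank $S-1$, as product laws show. We can therefore choose affine coordinates $(\rho,y)\in\mathbb R^{S-1}\times\mathbb R^D$ for $\xi$, where $\rho$ specifies the token marginal. In these coordinates, the task prior has a positive continuous density on a bounded open set.

**Part (i).** Let $\hat\xi_\ell$ be the empirical law of the $(m+1)$-grams in the last $\ell\ge2m$ tokens. If $P$ has entries at least $\gamma$, geometric mixing gives

$$
\mathbb E_P\|\hat\xi_\ell-\xi(P)\|^2\le C(S,m,\gamma)/\ell . \tag{12}
$$

Likewise, the token frequencies $\hat\pi$ of the whole prompt have mean squared error $O(1/n)$. Take $\ell=\lfloor c_0B\rfloor$. For suitable constants $\gamma$ and $A$, with probability at least $1-\varepsilon/2$, the true task $P$ has entries at least $\gamma$ and satisfies

$$
\|\hat\pi-\pi(P)\|\le A/\sqrt n,\qquad\|\hat\xi_\ell-\xi(P)\|\le A/\sqrt B . \tag{13}
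$$

Output the current row of the first task satisfying (13), or the uniform vector if there is none. Lemma 1 realizes this predictor. On the preceding event, the tensors satisfying (13) occupy volume $O(n^{-(S-1)/2}B^{-D/2})=O(1/K_*)$. For large $n$, they lie in a fixed compact set on which the prior density is bounded. The other tasks are independent of the true task and the prompt. The failure probability is therefore at most $\varepsilon/2+CK/K_*$.

**Part (ii).** We group tasks that have different rows but that the transformer cannot distinguish.

*Step 1: Every row varies at fixed token frequencies.* Let $\Omega$ be the open set where $\partial_yP_u\ne0$ for every $u$. Moving $\xi$ toward $\pi^{\otimes(m+1)}$ preserves $\pi$, and the derivative of $P_u$ in this direction is a positive multiple of $\pi-P_u$.

The rational function $\pi(P)-P_u$ is not identically zero. Indeed, choose $a$ with $u\ne a^m$, keep row $u$ uniform, and let all other rows tend to $e_a$. Then $\pi(P)\to e_a$. Consequently $\Omega$ has full prior measure.

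*Step 2: Boxes.* Choose a compact set $\Omega_0\subset\Omega$ of prior mass at least $1-\varepsilon/4$. For $\delta\in(0,1]$, partition the coordinate space into boxes with sides $\delta/\sqrt n$ in $\rho$ and $\delta/\sqrt B$ in $y$. Call a box *good* if it meets $\Omega_0$. For large $n$, all good boxes lie in a fixed compact subset of $\Omega$. They have three properties, with constants independent of $\delta$.

(a) There are at most $C\delta^{-(S-1+D)}K_*$ good boxes, by volume.

(b) If $P,Q$ lie in the same good box and $g$ has the form (6), then $|\mathbb E_Pg-\mathbb E_Qg|\le C_1\delta$, by Lemma 2 and (4).

(c) Under the prior conditioned on a good box, for all $u$, $x\in\mathbb R^S$, and $\eta>0$,

$$
\mathbb P\big(\|P_u-x\|\le3\eta/\sqrt B\big)\le C_2\eta/\delta .
$$

To verify (c), note that by compactness and uniform continuity, some derivative $\partial P_{u,a}/\partial y_i$ is bounded away from zero throughout the box. Integrate along $y_i$, using the upper and lower bounds on the prior density.

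*Step 3: Groups.* Fix $J=\lceil8/\varepsilon\rceil$, and choose $\delta$ with $C_1\delta\le\varepsilon/8$. Condition on the boxes containing the tasks. In each good box, divide the tasks by index into groups of size $J$, leaving fewer than $J$ over. By (a), the leftovers form a fraction at most $\varepsilon/8$ of all tasks when $K\ge CK_*$.

Call a group *separated* if its members' rows are more than $3\eta/\sqrt B$ apart at every context. The members are conditionally independent draws from their box. By (c), a sufficiently small constant $\eta$ makes each group separated with probability at least $1-\varepsilon/8$.

*Step 4: The error in a separated group.* Fix the tasks and any $f\in\mathcal F_{n,w,b}$. Let $Q^{(1)},\dots,Q^{(J)}$ be a separated group. Define $g_j$ by (6), with $\chi=1$ and with $\Gamma_u$ the closed ball of radius $\eta/\sqrt B$ about $Q^{(j)}_u$. At most one of these $J$ balls is within $\eta/(2\sqrt B)$ of $f(s)$. Hence $\sum_jg_j\le1+Je^{-\eta n^{3/2}/2}\le2$ for large $n$. By (b),

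$$
\frac1J\sum_j\nu_{Q^{(j)}}\Big(\|f-Q^{(j)}_{u_n}\|\le\frac\eta{\sqrt B}\Big)
\le\frac1J\sum_j\mathbb E_{Q^{(1)}}g_j+C_1\delta\le\frac{3\varepsilon}8 .
$$

The true task lies outside the good boxes, is left over, or belongs to an unseparated group with total probability at most $\varepsilon/2$. Thus the error exceeds $\eta/\sqrt B$ with probability at least $1-\varepsilon$. □

## D. Proofs for Task Learning

We prove Theorem 3, with parts (i) and (ii) in the generality of Theorem 5.

**Parts (i) and (ii).** Outside an event of arbitrarily small prior probability, the entries of $P$ are bounded below by a constant. Rows are locally Lipschitz functions of $\xi$. By (12), the empirical tensor of the last $\ell$ tokens is therefore within $A/\sqrt\ell$ of $P$ with probability at least $1-\varepsilon/2$, for a suitable constant $A$ and all large $\ell$. Taking $\ell=\lfloor c_0B\rfloor$ and $\ell=n$, and using Lemma 1, proves (ii).

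For (i), apply Theorem 2(ii) with $\varepsilon/2$, a sufficiently large $K$, and the same fixed $f$ for every task family. The true task and its prompt then have exactly the law of a fresh task and its prompt. Hence $\|f-P_{u_n}\|\ge c_1/\sqrt B$ with probability at least $1-\varepsilon/2$. If $B\le c_1^2n/(4A^2)$, the triangle inequality gives $\|f-\hat P_{u_n}\|\ge c_1/(2\sqrt B)$ with probability at least $1-\varepsilon$.

**Part (iii).** Take $\mu$ uniform. By (12), there is an absolute constant $A$ such that, for large $n$, every binary chain with entries at least $1/4$ satisfies $|\hat P_{s_n,1}-P_{s_n,1}|\le A/\sqrt n$ with probability at least $0.9$. Put

$$
x=\frac{6A}{\sqrt n},\qquad P=P(\tfrac12,\tfrac12),\qquad Q=P(\tfrac12+x,\tfrac12+x).
$$

Then $\nu_P$ is uniform, $\pi(P)=\pi(Q)$, and

$$
\mathbb E_P\big[(\nu_Q/\nu_P)^2\big]=(1+4x^2)^{n-1}\le e^{144A^2}.
$$

Suppose that the event $|f-\hat P_{s_n,1}|>A/\sqrt n$ has $\nu_P$-probability at most $0.01e^{-144A^2}$. By Cauchy–Schwarz, it has $\nu_Q$-probability at most $0.1$. Define $g$ by (6), with $\chi=1$ and with $\Gamma_u$ the set of predictions within $2A/\sqrt n$ of $1/2$. Then $\mathbb E_Pg\ge0.8$ and $\mathbb E_Qg\le0.2+o(1)$. However, (4) bounds their difference by $C\sqrt{B/n}$. This is a contradiction when $B\le cn$ and $c$ is sufficiently small. □
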